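# One Outlier Task and Three Kernels Produce Every Sequence of Task Groupings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-task multiple kernel learning can group tasks by penalizing all pairwise differences of their kernel weights. With a squared loss, this penalty is known to merge groups hierarchically as it grows. We ask which sequences of groupings it can produce with Support Vector Machine losses. We show that every sequence of groupings of $T$ tasks occurs once a few auxiliary tasks are present, and we count how many are needed. The number is exactly $T$ for two kernels, exactly one for between three and $T/750$ kernels, and zero for at least $T(T+1)/2$ kernels. With three kernels and one outlier task, the groupings can also follow the output of any circuit, using training sets of polynomial size. Consequently, $O(T\log T)$ examples per task suffice for one path to visit all partitions of $T$ tasks, and deciding whether a given grouping ever occurs is NP-hard for three tasks and three kernels.

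**Keywords:** Multi-task Learning, Kernel Methods, Regularization Path, Support Vector Machines

## 1 Introduction

Multi-Task Learning (MTL) benefits from sharing information, provided that the right tasks share it. Yousefi, Georgiopoulos and Anagnostopoulos [1] let the data make this choice. In their model, each task trains a Support Vector Machine (SVM) on its own combination of $M$ kernels, and the Euclidean distances between all pairs of kernel weight vectors are penalized with a coefficient $\lambda$. Tasks with equal weights share a feature space and form a group. The tasks are independent at $\lambda=0$ and form one group for large $\lambda$. It is natural to expect that related tasks merge gradually in between, undisturbed by an outlier that joins none of them.

Two lines of work bear on this expectation. The first concerns sum-of-norms clustering, which combines the same penalty with a squared loss. Its groups never split. This was conjectured in [2], proved in [3] and extended to measures in [4], and it limits a path to $T$ groupings. Splits are known to be possible under non-uniform pair weights [2] and in the network lasso [5]. Conditions for recovering a particular group structure appear in [6, 7]. However, these works do not say which sequences of groupings are possible once the hierarchy is lost.

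The second line concerns the complexity of regularization paths. SVM and lasso paths can have exponentially many segments [8, 9], and every pattern of support vectors can occur as SVM data are rescaled [10]. Recently, a validation problem for the scalar lasso parameter was shown to be NP-complete [11]. These results rest on particular long paths. They do not prescribe the patterns and their order, nor do they identify obstructions to doing so.

In this paper, we ask which sequences of groupings the model of [1] can produce. Although its pair weights are uniform, three kernels and a single outlier allow every sequence, at any prescribed values of $\lambda$. Both ingredients are needed. With two kernels the number of auxiliary tasks rises to exactly $T$, and with no auxiliary task the number of kernels must grow at least linearly in $T$. The proofs borrow four known tools: convex interpolation [12], level-set decompositions [13, 14], reverse hypercontractivity [15], and the encoding of circuits by linear constraints [16].

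Section 2 sets up the problem and Section 3 states the main result. Section 4 bounds the number of groupings, Section 5 treats computational complexity, and Section 6 concludes. All proofs are in the Supplementary Materials.

**Notation:** We write $\mathbb N_T\triangleq\{1,\dots,T\}$ and $[u]_+\triangleq\max\{u,0\}$. Norms are Euclidean. The probability simplex in $\mathbb R^M$ is $\Delta$, its center is $\bar\theta$, and $V\triangleq\mathbf 1^\perp\subset\mathbb R^M$. A partition is *proper* if it has at least two groups.

## 2 Formulation

An *instance* consists of $M$ kernels, a constant $C>0$ and $N$ binary training sets. Let $J_t(\theta_t)$ be the optimal value of the soft-margin SVM, with bias, for task $t$ and kernel $\sum_m\theta_t^mk_m$. By the SVM dual, $J_t$ is convex, Lipschitz and non-increasing in each weight. After the classifiers are eliminated, the model of [1] reads

$$
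\min_{\theta\in\Delta^N}\ \sum_{t}J_t(\theta_t)+\lambda P(\theta),\qquad P(\theta)\triangleq\sum_{t<s}\|\theta_t-\theta_s\|. \tag{1}
$$

The constraints in [1] are $\theta_t\succeq0$ and $\|\theta_t\|_1\le1$, but nothing is lost by using $\Delta$. Adding multiples of $\mathbf 1$ projects the weights orthogonally onto $\Delta$, and increases no $J_t$ and no distance. For $\lambda>0$, it therefore takes a minimizer to a minimizer with the same pairwise distances.

The *grouping* of $\theta$ is the partition into tasks with equal weights. The path *induces* a partition $\pi$ of $\mathbb N_T$ at $\lambda>0$ if Problem (1) has a unique minimizer and its grouping, restricted to tasks $1,\dots,T$, is $\pi$. Any other tasks are *auxiliary*.

**Definition.** $E(M,T)$ is the least $E$ with the following property. For every finite sequence $\pi_1,\dots,\pi_L$ of proper partitions of $\mathbb N_T$, some instance with $M$ kernels and $T+E$ tasks induces these partitions at values $\lambda_1<\dots<\lambda_L$.

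Repetitions are allowed. The one-group partition is excluded because, without auxiliary tasks, the path never leaves it.

## 3 Groupings along the Regularization Path

**Theorem 1.** *Let $T\ge3$. Then $E(M,T)\le1$ for every $M\ge3$, and*

$$
E(M,T)=\begin{cases}T,& M=2,\\ 1,& 3\le M\le T/750,\\ 0,& M\ge T(T+1)/2.\end{cases}
$$

*The upper bounds are attained with the coordinate kernels $k_m(a,\tilde a)=a_m\tilde a_m$ on $\mathbb R^M$ and $2ML$ examples per task, and each $\pi_j$ persists on an open interval around $\lambda_j$. With $M\ge3$ and one auxiliary task, the values $0<\lambda_1<\dots<\lambda_L$ can also be prescribed, the partitions need not be proper, and the auxiliary task is alone in its group at every $\lambda_j$.*

For example, take any cross-validation grid and assign any partition to each grid point. Some data set in $\mathbb R^3$ returns exactly these partitions. In particular, all $T$ tasks may share one feature space at one grid point and use $T$ different feature spaces at the next, larger one.

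The mechanism is geometric. As $\lambda$ grows, the outlier pulls the other tasks across the simplex. Their motion toward the outlier satisfies the constraints imposed by convexity with room to spare, which leaves their small sideways displacements free. With two kernels, the simplex has no sideways direction.

## 4 Counting Bound based on Reverse Hypercontractivity

The need for an auxiliary task follows from the next theorem, which requires no uniqueness of minimizers.

**Theorem 2.** *For any instance with $T$ tasks and $M\ge2$ kernels, at most*

$$
21^{M-1}\,e^{-T/240}\;2^{T}
$$

*two-group partitions occur as groupings of minimizers of Problem (1), over all $\lambda>0$.*

There are $2^{T-1}-1$ two-group partitions. Thus, for fixed $M$, only an exponentially small fraction of them lies on any one path. The proof uses only convexity, so the bound holds for all convex losses, even those that couple the tasks. The constants have not been optimized.

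## 5 Computational Complexity

The training sets of Theorem 1 grow with the length of the sequence. A short description of the sequence is in fact enough.

A *circuit* has an input $y^0=b\in[0,1]$ and gates $y^i=[\ell_i(y^0,\dots,y^{i-1})]_+$ for $i\in\mathbb N_G$, where each $\ell_i$ is affine with rational coefficients. Its last $T$ gates feed no other gate and give the outputs $f_1(b),\dots,f_T(b)$.

**Theorem 3.** *Given a circuit and a rational $\gamma\in(0,1]$, one can construct in polynomial time an instance with three linear kernels, tasks $0,1,\dots,T$ and $O(G)$ rational examples per task, whose minimizer is unique for all $\lambda>0$. For $\lambda\in(0,1]$ and $t,s\in\mathbb N_T$:*

1. *task $0$ is alone in its group;*
2. *$\theta_t=\theta_s$ if $f_t=f_s$ on $[\lambda-\gamma,\lambda+\gamma]\cap[0,1]$;*
3. *$\theta_t\ne\theta_s$ if $|f_t(\lambda)-f_s(\lambda)|\ge\gamma$.*

*Moreover, if all outputs vanish on $[0,1]$, then $\theta_1=\dots=\theta_T$ for every $\lambda>0$.*

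**Corollary 1.** *(a) Some instance with three kernels, one auxiliary task, $O(T\log T)$ examples per task and polynomial bit size induces all $2^{\Theta(T\log T)}$ partitions of $\mathbb N_T$.*

*(b) For three tasks and three kernels, it is NP-hard to decide whether the path induces the partition into singletons at some $\lambda>0$.*

## 6 Conclusions

We showed that pairwise fusion of kernel weights places no restriction on the order in which groups form and dissolve, as soon as three kernels and one outlier are present. A guarantee that the path reveals a hierarchy of tasks therefore requires assumptions on the data or the kernels.

These are worst-case results, and they do not say how often splits occur in practice. We also leave one range undetermined: for $M\ge3$ with $T/750<M<T(T+1)/2$, we know only that $E(M,T)\in\{0,1\}$.

# Supplementary Materials

We call a subgradient of $P$ at a configuration $x$ in $V^N$ (or $\Delta^N$) a *force*. Forces have the form

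$$
F_t=\sum_{s\ne t}z_{ts},\qquad z_{ts}=-z_{st}\in V,\qquad \|z_{ts}\|\le1,
$$

with $z_{ts}=(x_t-x_s)/\|x_t-x_s\|$ whenever $x_t\ne x_s$. They satisfy $\sum_tF_t=0$ and $\langle F,x\rangle=P(x)$. A force is *strict* if one can take $\|z_{ts}\|<1$ whenever $x_t=x_s$.

The first lemma turns the usual convex interpolation inequalities into training data.

**Lemma 1.** *Let $0<\lambda_1<\dots<\lambda_L$, and let $x^j\in V^N$ have strict forces $F^j$. Suppose that real numbers $v_t^j$ satisfy*

$$
v_t^i-v_t^j+\lambda_j\langle F_t^j,x_t^i-x_t^j\rangle>0\qquad\text{for all }t\text{ and }i\ne j. \tag{2}
$$

*Then there is an instance with coordinate kernels and $2ML$ examples per task such that, for each $j$ and all $\lambda$ near $\lambda_j$, the minimizer is unique and has the grouping of $x^j$.*

*Proof.* Scale $x$ and $v$ by a common small factor, so that each $\theta_t^j\triangleq\bar\theta+x_t^j$ has positive entries. Fix a task and drop its index; subscripts now denote coordinates. For large $\kappa$, put

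$$
g^j\triangleq-\lambda_jF^j,\quad h^j\triangleq g^j-(v^j+\langle g^j,\theta^j\rangle)\mathbf 1,\quad p_m^j\triangleq\sqrt{\kappa-2h_m^j},\quad w_m^j\triangleq\theta_m^jp_m^j .
$$

We have $p_m^ip_m^j=\kappa-h_m^i-h_m^j+O(1/\kappa)$ and $\langle h^j,\theta^i\rangle=\langle g^j,\theta^i-\theta^j\rangle-v^j$. Hence, for $i\ne j$ and large $\kappa$,

$$
\langle p^j,w^i-w^j\rangle=v^i-v^j-\langle g^j,\theta^i-\theta^j\rangle+O(1/\kappa)>0 .
$$

In the hyperplane $\{a:\langle a,w^j\rangle=1\}$, choose a nondegenerate simplex with vertices $a^{j,1},\dots,a^{j,M}$ and centroid $p^j/\langle p^j,w^j\rangle$. Its vertices form a basis of $\mathbb R^M$. If it is small enough, then $\langle a^{j,k},w^i\rangle>1$ for all $i\ne j$. The training set consists of all examples $(a^{j,k},+1)$ and $(-a^{j,k},-1)$.

For coordinate kernels, the SVM regularizer is $\sum_m w_m^2/(2\theta_m)$. The classifier $w^j$ with zero bias meets all margin constraints, with equality for the examples of index $j$. For $\theta$ near $\theta^j$, the vector $(w_m^j/\theta_m)_m$ is near $p^j$, so it equals $\sum_k\beta_ka^{j,k}$ with bounded positive $\beta_k$. Give the dual weight $\beta_k/2$ to each of $\pm a^{j,k}$, and zero to all other examples. For large $C$, the SVM optimality conditions hold. Therefore

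$$
J(\theta)=\sum_m\frac{(w_m^j)^2}{2\theta_m}\qquad\text{near }\theta^j .
$$

This function is smooth and strictly convex. Its gradient at $\theta^j$ is $h^j-\frac\kappa2\mathbf 1$, whose projection onto $V$ is $g^j$.

Do this for every task. Then $(\theta_t^j)_t$ satisfies the optimality condition of Problem (1) at $\lambda_j$, and it is the unique minimizer by local strict convexity. By compactness, all minimizers converge to it as $\lambda\to\lambda_j$. For $\lambda$ near $\lambda_j$, the minimizer is thus unique and different groups stay apart.

It remains to show that each group $S$ stays together. Let $\zeta<1$ bound $\|z_{ts}\|$ within $S$, and suppose that $P_S\triangleq\sum_{t<s\in S}\|\theta_t-\theta_s\|>0$ at the minimizer. Move each $\theta_t$, $t\in S$, with velocity $\mu-\theta_t$, where $\mu$ is the mean over $S$. The penalty inside $S$ changes at rate $-\lambda P_S$.

The other terms involving $S$ are smooth near $\theta^j$. Their projected gradient in $\theta_t$ tends to $-\lambda_j\sum_{s\in S\setminus\{t\}}z_{ts}$ as $\lambda\to\lambda_j$. They therefore change at rate at most $(\lambda_j\zeta+o(1))P_S$. The total rate is negative, a contradiction. ∎

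**Lemma 2.** *Let $\hat x^1,\dots,\hat x^L\in V^N$ have strict forces with $\langle F_t^j,\hat x_t^i\rangle>0$ for all $t,i,j$. Then the conclusion of Lemma 1 holds for their groupings, at some $\lambda_1<\dots<\lambda_L$.*

*Proof.* Let all these inner products lie in $[a,b]$, with $a>0$. Take $R>2b/a$, $\lambda_j=R^j$, $x^j=R^{-j}\hat x^j$ and $v_t^j=bj$. The left side of (2) is at least $b(i-j-1)+aR^{j-i}$. This is positive for $i>j$. For $k=j-i\ge1$, it is positive because $aR^k>2^kb\ge(k+1)b$. ∎

## Proof of Theorem 1

**One auxiliary task suffices for $M\ge3$.** Use orthonormal coordinates on a plane in $V$. Number the groups of $\pi_j$, and let $n_t^j\in\mathbb N_T$ be the number of the group containing $t$. Call the auxiliary task $0$. For small $\eta>0$, set

$$
x_t^j=(\eta n_t^j,\ \lambda_j),\quad v_t^j=\tfrac12\lambda_j^2\quad(t\ge1),\qquad x_0^j=(0,\ 3\lambda_L-\lambda_j),\quad v_0^j=\tfrac T2\lambda_j^2 .
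$$

Take $z_{ts}=0$ within groups. The forces are bounded. Their second coordinates are $-1+O(\eta)$ for $t\ge1$ and $T+O(\eta)$ for $t=0$. The left side of (2) is therefore $\frac12(\lambda_i-\lambda_j)^2+O(\eta)$ for $t\ge1$, and $\frac T2(\lambda_i-\lambda_j)^2+O(\eta)$ for $t=0$. Lemma 1 applies when $\eta$ is small.

**One is necessary for $M\le T/750$.** Here $21^M\le e^{T/240}$. By Theorem 2, an instance without auxiliary tasks has at most $2^T/21<2^{T-1}-1$ two-group partitions on its path. It cannot induce a sequence listing all of them.

**None is necessary for $M\ge T(T+1)/2$.** Let $W\triangleq\mathbf 1^\perp\subset\mathbb R^T$, and let $H$ be the orthogonal projection onto $W$. Let $\mathcal S$ be the space of symmetric $T\times T$ matrices with zero row sums, with the trace inner product. Since $\dim(W\oplus\mathcal S)=T(T+1)/2-1$, we may regard $W\oplus\mathcal S$ as a subspace of $V$.

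For a proper partition $\pi$, let $B_{ts}=1$ if $t,s$ lie in the same group, and $B_{ts}=0$ otherwise. Let $\Lambda$ be the Laplacian of the union of cliques on the groups. Define

$$
Y^\pi\triangleq(HBH)^{1/2}\in\mathcal S,\qquad \Phi^\pi\triangleq\tfrac T{\sqrt2}Y^\pi+\tfrac12\Lambda .
$$

The rows $y_t$ of $Y^\pi$ sum to zero and satisfy $\|y_t-y_s\|^2=2-2B_{ts}$. In particular, $Y^\pi\ne0$.

Both summands of $\Phi^\pi$ are positive semidefinite. A vector of $W$ annihilated by both is constant on each group and has zero sum on each group, so it vanishes. Thus $\Phi^\pi$ is positive definite on $W$, and

$$
\operatorname{tr}(\Phi^\pi Y^\sigma)>0\qquad\text{for all proper partitions }\pi,\sigma. \tag{3}
$$

We use the component in $\mathcal S$ to distribute this positive total equally among the tasks. Define $\Gamma_t\in\mathcal S$ by

$$
\langle\Gamma_t,Z\rangle=\tfrac1T\operatorname{tr}(\Phi^\pi Z)-(\Phi^\pi Z)_{tt}\qquad(Z\in\mathcal S).
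$$

Then $\sum_t\Gamma_t=0$. Let $\bar\Gamma_t$ be the mean of the $\Gamma_s$ over the group of $t$. For $t,s$ in a group $S$, and with $e_t$ the standard basis vectors, set

$$
x_t^\pi=\Big(y_t,\ \ \varepsilon^{-1}Y^\pi+\varepsilon\tfrac{\sqrt2}{T}\bar\Gamma_t\Big),\qquad z_{ts}=\Big(\tfrac12(e_t-e_s),\ \ \varepsilon\,\tfrac{\Gamma_t-\Gamma_s}{|S|}\Big).
$$

The grouping of $x^\pi$ is $\pi$, and $\|z_{ts}\|<1$ for small $\varepsilon$. Different groups are at distance $\sqrt2+O(\varepsilon^2)$, so the other groups contribute

$$
\big(\tfrac T{\sqrt2}y_t+O(\varepsilon^2),\ \ \varepsilon\bar\Gamma_t+O(\varepsilon^3)\big)
$$

to the force on $t$. Its own group contributes $\big(\frac12\Lambda e_t,\ \varepsilon(\Gamma_t-\bar\Gamma_t)\big)$. Hence $F_t^\pi=\big(\Phi^\pi e_t+O(\varepsilon^2),\ \varepsilon\Gamma_t+O(\varepsilon^3)\big)$, and

$$
\langle F_t^\pi,x_t^\sigma\rangle=(\Phi^\pi Y^\sigma)_{tt}+\langle\Gamma_t,Y^\sigma\rangle+O(\varepsilon^2)=\tfrac1T\operatorname{tr}(\Phi^\pi Y^\sigma)+O(\varepsilon^2).
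$$

By (3), these finitely many numbers are positive for small $\varepsilon$. Lemma 2 applies.

**$T$ auxiliary tasks suffice for $M=2$.** Identify $V$ with $\mathbb R$. At stage $j$, place task $t\le T$ at $n_t^j>0$ and all auxiliary tasks at $-1$. Take $z_{ts}=0$ within groups. Then $F_t^j\ge T-(T-1)>0$ for $t\le T$, and each auxiliary task has force $-T$. Lemma 2 applies.

**$T$ are necessary for $M=2$.** Write $\theta_t=(x_t,1-x_t)$ and $f_t(x_t)\triangleq J_t(\theta_t)/\sqrt2$. We first recall the level-set decomposition [13, 14]. Up to scale and an additive constant, the objective is

$$
\int_0^1Q_{z,\lambda}(\{t:x_t>z\})\,dz,\qquad Q_{z,\lambda}(S)\triangleq\sum_{t\in S}f_t'(z)+\lambda|S|(N-|S|),
$$

where $f_t'$ is the right derivative. Since $Q_{z,\lambda}$ is submodular, it has a smallest minimizer $S_{z,\lambda}$.

These sets shrink as $z$ grows. Indeed, let $z<z'$, $A=S_{z,\lambda}$ and $B=S_{z',\lambda}$. Submodularity and the optimality of $A$ give $Q_{z,\lambda}(A\cap B)\le Q_{z,\lambda}(B)$. The same inequality holds at $z'$ because each $f_t'$ is non-decreasing, so $B\subseteq A$.

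For almost every $z$, the sets $S_{z,\lambda}$ are therefore the level sets of one point, which minimizes the objective. We will use two facts.

- (A) If the minimizer $x$ at $\lambda$ is unique, then $\{t:x_t>z\}=S_{z,\lambda}$ for almost every $z$.
- (B) If $S_{z,\lambda}=S_{z,\lambda''}=S$, then $S_{z,\lambda'}=S$ for $\lambda<\lambda'<\lambda''$. This holds because $Q$ is affine in $\lambda$, so the minimizers at $\lambda'$ are exactly the common minimizers at the endpoints.

Consider a sequence of $(2T)^{2T+1}$ rounds. Each round begins with the partition into singletons. It then lists, for each pair of tasks, the partition joining only that pair. All these partitions are proper, as $T\ge3$. Suppose the sequence is induced with at most $T-1$ auxiliary tasks.

The $N<2T$ tasks have at most $(2T)^{2T}$ orderings with ties. We can thus select $2T$ singleton stages with the same ordering. Let $a$ and $b$ be the highest and lowest of the first $T$ tasks in it.

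At a selected stage, the position of any group $S$ of the $N$ tasks is the unique minimizer on $[0,1]$ of

$$
\sum_{t\in S}f_t(x)+\lambda\phi_Sx,\qquad \phi_S\triangleq|S|\,(\#\text{tasks below }S-\#\text{tasks above }S).
$$

This follows by moving the group slightly and using convexity. The group of $a$ has at least $T-1$ tasks below it and at most $T-1$ above it. So its $\phi_S$ is non-negative, and $x_a$ is non-increasing over the selected stages. Similarly, $x_b$ is non-decreasing.

Choose $z$ in the last of these nested intervals $(x_b,x_a)$, such that (A) holds at every stage. At each selected stage, $S_{z,\lambda}$ is an upper set of the common ordering that contains $a$ but not $b$. There are fewer than $2T$ such sets, so two selected stages give the same one. By (A) and (B), $x_a>z\ge x_b$ at every stage between them. However, one of those stages joins $a$ and $b$, a contradiction. ∎

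## Proof of Theorem 2

We use the following case of the two-set inequality of [15]. Let $A,B\subseteq\{\pm1\}^T$ both have density $\alpha$. If $\tau$ is uniform and $\tau'$ is obtained by flipping each sign independently with probability $1/4$, then $\Pr[\tau\in A,\ \tau'\in B]\ge\alpha^4$.

Let $\mathcal B\subseteq\{\pm1\}^T$ contain both sign vectors of each two-group partition that occurs. For $\sigma\in\mathcal B$, choose $\lambda_\sigma>0$ and a corresponding minimizer $\theta^\sigma$. Let $u_\sigma\in V$ be the unit vector from its negative group to its positive group. Put $J\triangleq\sum_tJ_t$. By optimality, there is a force $F^\sigma$ at $\theta^\sigma$ such that $-\lambda_\sigma F^\sigma$ is a subgradient of $J$ relative to $\Delta^T$.

Suppose $\lambda_\sigma\le\lambda_\tau$. The subgradient inequality at $\theta^\tau$ and the optimality of $\theta^\sigma$ give

$$
\lambda_\tau P(\theta^\tau)-\lambda_\tau\langle F^\tau,\theta^\sigma\rangle\ \le\ J(\theta^\sigma)-J(\theta^\tau)\ \le\ \lambda_\sigma P(\theta^\tau)-\lambda_\sigma P(\theta^\sigma).
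$$

Since $P(\theta^\sigma)>0$, it follows that $\langle F^\tau,\theta^\sigma\rangle>0$. As forces sum to zero, this means

$$
\Big\langle\sum_t\sigma_tF_t^\tau,\ u_\sigma\Big\rangle>0. \tag{4}
$$

The unit sphere of $V$ has a $\frac1{10}$-net of at most $21^{M-1}$ unit vectors. Fix a net point $e$. Let $\mathcal A$ be the set of $\sigma\in\mathcal B$ with $\|u_\sigma-e\|\le\frac1{10}$, and let $\alpha$ be its density. For $\tau\in\mathcal A$, put $X(\sigma,\tau)\triangleq\sum_t\sigma_t\langle F_t^\tau,e\rangle$.

The vector $\sum_t\sigma_tF_t^\tau=\sum_{t<s}(\sigma_t-\sigma_s)z_{ts}$ has norm at most $T^2/2$. Hence (4) yields

$$
X(\sigma,\tau)>-T^2/20\qquad\text{if }\sigma,\tau\in\mathcal A\text{ and }\lambda_\sigma\le\lambda_\tau. \tag{5}
$$

Now draw $\tau$ uniformly, and obtain $\sigma$ by flipping each sign independently with probability $3/4$. The pair is exchangeable. The cited inequality, applied to $\mathcal A$ and $-\mathcal A$, gives $\Pr[\sigma,\tau\in\mathcal A]\ge\alpha^4$.

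Let $\bar\tau$ be the mean of the entries of $\tau$. By Hoeffding's inequality, $\Pr[|\bar\tau|>1/4]\le2e^{-T/32}$. For $\tau\in\mathcal A$ with $|\bar\tau|\le1/4$, we have $\langle u_\tau,e\rangle\ge0.995$ and

$$
\mathbb E[X\mid\tau]=-\tfrac12\sum_t\tau_t\langle F_t^\tau,e\rangle=-\tfrac{T^2}4(1-\bar\tau^2)\langle u_\tau,e\rangle\le-0.233\,T^2 .
$$

Given $\tau$, the $T$ summands of $X$ are independent and lie in $[-T,T]$. So $X>-T^2/20$ has conditional probability at most $\exp(-0.183^2\,T/2)\le e^{-T/60}$. By exchangeability and (5),

$$
\alpha^4\le2\Pr[\sigma,\tau\in\mathcal A,\ \lambda_\sigma\le\lambda_\tau]\le2\big(2e^{-T/32}+e^{-T/60}\big)\le6e^{-T/60}.
$$

Thus $\alpha\le2e^{-T/240}$. Summing over the net bounds the number $|\mathcal B|/2$ of partitions as claimed. ∎

## Proof of Theorem 3

We use the kernels $k_m(a,\tilde a)=a_m\tilde a_m+\sum_{i>3}a_i\tilde a_i$, for $m=1,2,3$. The next lemma lets a training set impose arbitrary linear constraints.

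**Lemma 3.** *Let $\mathcal Q\subset\mathbb R^3\times\mathbb R^D$ be a nonempty rational polytope given by $k$ inequalities, and let $\delta>0$ be rational. One can compute $R_0$ in polynomial time such that, for every integer $R\ge R_0$ and $C=R^2$, an explicit training set of $2k+2$ examples has*

$$
J(\theta)=\frac{R^2}2+\min_{(w,u)\in\mathcal Q}\ \sum_{m=1}^3\frac{w_m^2}{2\theta^m}+\frac{\|u\|^2}2\qquad\text{for all }\theta\in\Delta\text{ with }\theta\succeq\delta\mathbf 1 .
$$

*Proof.* Write the inequalities as $\langle a_i,(w,u)\rangle\ge\beta_i$. At the optimum on the right, the gradient equals $\sum_i\mu_ia_i$, with $\mu_i\ge0$ supported on linearly independent active constraints. By Cramer's rule, the $\mu_i$ have an upper bound of polynomial bit size that is uniform in $\theta\succeq\delta\mathbf 1$.

Take $(a_i,(1-\beta_i)/R)$ and $(0,1/R)$ as positive examples, and their negatives as negative examples. On $\Delta$, the SVM regularizer of a classifier $(w,u,u_0)$ is the displayed quadratic plus $u_0^2/2$.

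The classifier $(w,u,R)$ with zero bias meets all margin constraints. Equality holds for the active inequalities and for the example $(0,1/R)$. Stationarity holds with the multipliers $\mu_i$ and $\mu_0\triangleq R^2-\sum_i\mu_i(1-\beta_i)$. All of these lie in $[0,2R^2]$ once $R$ exceeds a bound of polynomial bit size. Splitting each equally between an example and its negative gives the SVM optimality conditions. ∎

**Construction.** Choose an integer $A\ge1$ that bounds the sum of the absolute coefficients of each $\ell_i$, including the constant. Rescale each non-output gate $i$ by $A^{-i}$, and rescale all outputs and $\gamma$ by $A^{-G}$. We may then assume that each such sum is at most $1$. The vector $y(b)$, consisting of $b$ and the true gate values, lies in $[0,1]^{G+1}$, and its entries are $1$-Lipschitz in $b$.

Set

$$
\varepsilon\triangleq\frac{\gamma^2}{1000\,T},\qquad\eta\triangleq\frac{\varepsilon^{2G+1}}T,\qquad\kappa\triangleq\Big(\frac T\eta\Big)^2 .
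$$

Let $e$ be a positive rational multiple of $(1,1,-2)$ with $\big|\|e\|-\frac19\big|\le\varepsilon$, and let $e^\perp\triangleq(1,-1,0)$. With $o(t)$ the index of the $t$-th output gate, define

$$
\mathcal Y\triangleq\{y\in[0,1]^{G+1}:y^i\ge\ell_i(y)\ \ \forall i\in\mathbb N_G\},\qquad c(y)\triangleq\frac{(y^0)^2}{18}+\frac12\sum_{i=1}^G\varepsilon^{2i}(1+y^i)^2,
$$

$$
p_t(y)\triangleq\bar\theta+y^0e+\eta\,y^{o(t)}e^\perp\quad(t\ge1),\qquad p_0(y)\triangleq\bar\theta+2e .
$$

Each $p_t(y)$ lies in $\Delta$ and has entries at least $1/8$. For task $t$, apply Lemma 3 to the image of $\mathcal Y$ under

$$
w=\sqrt\kappa\,p_t(y),\qquad u=\big(y^0/3,\ (\varepsilon^i(1+y^i))_{i\in\mathbb N_G}\big),
$$

with $\delta=1/(300(T+1))$ and a common $R$. All numbers have polynomial bit size. Where all weights are at least $\delta$, the objective of Problem (1) is, up to a constant, the minimum over $y_0,\dots,y_T\in\mathcal Y$ of

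$$
\Psi(\theta,y)\triangleq\sum_{t=0}^T\Big[\frac\kappa2\sum_m\frac{p_t^m(y_t)^2}{\theta_t^m}+c(y_t)\Big]+\lambda P(\theta).
$$

**Uniqueness.** Minimize $\Psi$ over all of $\Delta^{T+1}\times\mathcal Y^{T+1}$. It is jointly convex. Strict convexity of $c$ determines $y$, and strict convexity in $\theta$ for fixed $y$ then determines $\theta$.

Taking every $\theta_t=\bar\theta$ shows that $\min\Psi\le2\kappa(T+1)$. So every optimal weight is at least $1/(256(T+1))>\delta$. This $\theta$ is thus a strict local minimizer of Problem (1), and hence its unique minimizer. Until the last step, assume $\lambda\le1$.

**The weights are close to $p_t$.** Fix $t$ and put $q_m\triangleq p_t^m/\theta_t^m$. Stationarity in $\theta_t$ says that $\frac\kappa2q_m^2-\lambda F_t^m$ is independent of $m$, for a force with $\|F_t\|\le T$. So $|q_m^2-q_{m'}^2|\le3T/\kappa$. Since $\sum_m\theta_t^mq_m=1$, some $q_m$ is at most $1$ and some is at least $1$. Therefore

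$$
|q_m-1|\le3T/\kappa,\qquad\|\theta_t-p_t\|\le3T/\kappa. \tag{6}
$$

As $\|p_t-p_0\|\ge\|e\|>6T/\kappa$ for $t\ge1$, property 1 follows.

**The gates are evaluated exactly.** Suppose $y_t^i>[\ell_i(y_t)]_+$. Lower this entry by a small $h>0$, and replace each later entry $y_t^k$ by $\min\{1,y_t^k+h\}$. The point stays in $\mathcal Y$, because each $\ell_k$ changes by at most $h$ and never exceeds $1$. By (6), the derivative of $\Psi$ at $h=0$ is at most

$$
-\varepsilon^{2i}+2\sum_{k>i}\varepsilon^{2k}+\kappa\eta|q_1-q_2|\ \le\ -\varepsilon^{2i}+3\varepsilon^{2i+2}+6\varepsilon^{2G+1}<0 .
$$

This contradicts optimality. Hence $y_t=y(b_t)$, where $b_t\triangleq y_t^0$. The same argument shows that $y(b)$ minimizes $c$ among points of $\mathcal Y$ with $y^0=b$.

**The input tracks $\lambda$.** By Cauchy–Schwarz, $\sum_m(p^m)^2/\theta^m\ge1$, with equality at $\theta=p$. By (6), $\|\theta_t-\theta_0\|\ge(2-b_t)/9-3\varepsilon$ for $t\ge1$. Thus

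$$
\min\Psi-\frac{(T+1)\kappa}2\ \ge\ \sum_{t=1}^T\Big[\frac{b_t^2}{18}+\frac{\lambda(2-b_t)}9\Big]-3T\varepsilon .
$$

For an upper bound, take $y_0=y(0)$, $y_t=y(\lambda)$ for $t\ge1$, and $\theta_t=p_t$. This bounds the left side by $T\big[\lambda^2/18+\lambda(2-\lambda)/9\big]+3T\varepsilon$. Subtracting gives $\sum_{t\ge1}(b_t-\lambda)^2\le108\,T\varepsilon$, so $|b_t-\lambda|<\gamma/3$.

**Properties 2 and 3.** Under the hypothesis of property 2, $f_t$ and $f_s$ agree at both $b_t$ and $b_s$. Exchanging $(\theta_t,y_t)$ with $(\theta_s,y_s)$ then leaves $\Psi$ unchanged. Uniqueness gives $\theta_t=\theta_s$.

Next, if $\theta_t=\theta_s$, then (6) gives $|f_t(b_t)-f_s(b_s)|\le6T/(\kappa\eta)<\gamma/3$. The outputs are $1$-Lipschitz, so $|f_t(\lambda)-f_s(\lambda)|<\gamma$. This proves property 3.

**Vanishing outputs.** Let $\lambda>0$ be arbitrary and let all outputs vanish. At the minimizer, replace each $y_t$ by $y(y_t^0)$, and replace the first two entries of each $\theta_t$ by their average. The first change averages the first two entries of $p_t$ and does not increase $c$. By convexity and symmetry, no other term of $\Psi$ increases under the combined change.

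Uniqueness therefore gives $y_t=y(y_t^0)$. On such vectors, $p_1,\dots,p_T$ coincide. The exchange argument yields $\theta_1=\dots=\theta_T$. ∎

## Proof of Corollary 1

For a positive integer $D$, put $r_0=b$ and

$$
d_i=\min\{1,\ [2^{D+2}(r_{i-1}-\tfrac12)]_+\},\qquad r_i=2r_{i-1}-d_i\qquad(i\in\mathbb N_D).
$$

This takes $O(D)$ gates, and every $d_i$ lies in $[0,1]$. Let $0\le j<2^D$, and let $b$ be within $2^{-D-2}$ of $(j+\frac12)2^{-D}$. By induction on $i$, the values $d_1,\dots,d_D$ are the binary digits of $j$. We apply Theorem 3 with $\gamma=2^{-D-2}$.

(a) Take $D=T\lceil\log_2T\rceil$, and let $f_t$ be the integer encoded by the $t$-th block of digits. Every assignment of group labels arises for some $j$. Properties 2 and 3 give the corresponding partition at $\lambda=(j+\frac12)2^{-D}$.

(b) Given a 3-CNF formula in $D$ variables, represent its literals by $d_i$ and $1-d_i$. Take $T=2$, $f_2=0$ and

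$$
f_1=\Big[\,2\min_{\text{clauses}}\ \max_{\text{literals }l\text{ of the clause}}l\ -\ 1\Big]_+ .
$$

Minima and maxima are computed by gates, so the circuit has polynomial size.

If the formula is satisfiable, then $f_1(\lambda)=1$ for some $\lambda\in(0,1]$. Properties 1 and 3 then separate all three tasks. Conversely, if $f_1(b)>0$ for some $b$, then rounding the $d_i$ gives a satisfying assignment. So an unsatisfiable formula has $f_1\equiv0$, and tasks $1$ and $2$ share a feature space for every $\lambda>0$. ∎
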